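# AIMD scheduling with convex resource constraints under constant and random workloads

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a dispatcher that feeds a set of computing nodes at AIMD (additive increase multiplicative decrease) rates and orders a backoff whenever its queue empties. Vlahakis, Athanasopoulos and McLoone proved this policy stable for every tuning, given unconstrained rates and a constant workload. We relax both assumptions. The rates are confined to an arbitrary closed, convex, downward-closed set by projecting the increase phase. For polymatroid sets, which include node and shared-link capacities, a node simply stops increasing when it is blocked. For every constant workload below capacity, the event-to-event map is a global contraction whose factor is the largest backoff parameter. For renewal arrivals with bounded hazard rate and i.i.d. request sizes, with finite means and load below capacity, the rates at clearance events converge geometrically in law to a unique stationary distribution. Both results hold for every number of nodes and every tuning, and the capacity threshold is exact. For polymatroid sets and a constant workload below capacity, we also give feasible service rates that keep all node queues bounded.

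## I. Introduction

An edge computing platform must spread an irregular stream of requests over servers of limited capacity, which often share links and hardware. The AIMD algorithm [1], [2] is attractive for this task because each server needs very little feedback.

Vlahakis, Athanasopoulos and McLoone [3] proposed an AIMD scheduler in which the backoff is triggered by the clearance of a central batch queue. With a constant workload and no constraints, the admission rates obey an affine recursion. Their main result [3, Theorem 2] states that its matrix is Schur for every number of nodes and every tuning. They name resource constraints and non-deterministic workloads as the two remaining challenges.

Later work addresses parts of these challenges. Ren *et al.* [4] allow each rate to saturate, but they use the classical trigger, under which the batch queue can grow without bound. In [5], they cap the total rate by means of an additional backoff trigger, and prove convergence with bounded backlog when the AIMD parameters satisfy an equality tied to the cap. Vlahakis *et al.* [6] formulate the scheduler as a positive switching system and prove convergence under unknown peak-bounded workloads. Both [5] and [6] rest on the joint spectral radius of symmetric matrices. Unique stationary laws are known for classical AIMD with random backoffs [7], where the trigger is a capacity event rather than a queue clearance.

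In this paper, the rates are kept by projection in a closed, convex, downward-closed set, and the batch queue is emptied in every cycle. For every tuning and every constant workload below the capacity of the set, we prove that the resulting nonlinear system is a global contraction. We also bound its error when the workload varies within a compact interval between zero and capacity (Theorem 2). We then treat renewal arrivals with bounded hazard rate, such as Poisson arrivals, with i.i.d. request sizes and finite means. Below capacity, the rates converge geometrically in law to a unique stationary distribution (Theorem 3). To our knowledge, the contraction is new already for per-node limits, and Theorem 3 is new even without constraints.

The proofs view the increase phase as the gradient flow of a convex function [8]. Comparing two gradient flows that run at different speeds is an established technique, see, e.g., [9]. Stopping such a flow at a level set gives the nonexpansive retraction of Sharafutdinov, see [10]. Our observation is that queue clearance fixes a *time average* along the flow, and that this average is exactly the error term in the two-speed comparison. For random arrivals, we combine this observation with a concave change of metric, an idea taken from [11], [12].

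Sections II and III give the notation and the model. Sections IV and V contain the main results. Resource allocation and queueing time are treated in Sections VI and VII. Section VIII gives an example, and Section IX concludes.

## II. Notation

The transpose of $x$ is $x'$, the all-ones vector is $\mathbf 1$, and vector inequalities are entrywise. For $I\subseteq\{1,\dots,n\}$, we write $x[I]=\sum_{i\in I}x_i$. Node $i$ has growth rate $\alpha_i>0$ and backoff parameter $\beta_i\in(0,1)$. We set
$$B=\operatorname{diag}(\beta_1,\dots,\beta_n),\quad b=\max_i\beta_i,\quad a=\sum_i\alpha_i,\quad \underline\alpha=\min_i\alpha_i .$$
Throughout, $\langle x,y\rangle=\sum_i x_iy_i/\alpha_i$, and $\|\cdot\|$ is the associated norm. With $\alpha=(\alpha_1,\dots,\alpha_n)$,
$$\langle\alpha,x\rangle=\mathbf 1'x,\qquad |\mathbf 1'x|\le\sqrt a\,\|x\|,\qquad \|Bx\|\le b\|x\|. \tag{1}$$

## III. Definitions and Basic Assumptions

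### A. Multi-queue system with resource constraints

As in [3], work is divisible and enters a batch queue with backlog $\delta(t)$. Node $i$ draws work from this queue at rate $u_i(t)$, stores it in a local queue of length $w_i(t)$, and serves it at rate $\gamma_i$. We require the vector $u(t)$ to lie in a set $K$.

**Assumption 1.** The set $K\subseteq\mathbb R^n_+$ is closed and convex, and contains a strictly positive vector. It is downward closed: $0\le x\le y$ and $y\in K$ imply $x\in K$.

This assumption is in force throughout. The *capacity* of $K$ is
$$c=\sup\{\mathbf 1'u:\ u\in K\}\in(0,\infty].$$
The setting of [3] is $K=\mathbb R^n_+$.

### B. Constrained additive increase

We replace the ramp $\dot u=\alpha$ by its projection onto $K$. The following is [8, Theorem 3.1], applied to the subdifferential of the convex function that equals $-\mathbf 1'u$ on $K$ and $+\infty$ elsewhere.

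**Theorem 1 ([8]).** *For every $v\in K$, there is a unique Lipschitz curve $u:[0,\infty)\to K$ with $u(0)=v$ such that, for almost every $t$,*
$$\langle\dot u(t)-\alpha,\ z-u(t)\rangle\ge0\quad\text{for all }z\in K. \tag{2}$$

We write $S_tv=u(t)$. Uniqueness gives $S_{t+s}=S_tS_s$. The work admitted by time $t$ and the mean total rate are
$$G_v(t)=\int_0^t\mathbf 1'S_sv\,\mathrm ds,\qquad m_v(t)=\int_0^1\mathbf 1'S_{st}v\,\mathrm ds .$$
Thus $G_v(t)=t\,m_v(t)$, and $m_v$ is continuous on $[0,\infty)$.

For many practical constraints, no projection has to be computed. We call $K$ a *polymatroid* [13] if
$$K=\{u\ge0:\ u[I]\le h(I)\text{ for all }I\},$$
where $h$ is a nondecreasing submodular set function with values in $[0,\infty]$ and $h(\emptyset)=0$. Examples are per-node limits $u_i\le c_i$, nested limits on hosts and racks, and the rates that can be routed from the dispatcher through a network with link capacities [14]. A set $I$ is *tight* if $u[I]=h(I)$. A node is *blocked* if it belongs to a tight set.

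**Proposition 1.** *If $K$ is a polymatroid, the solution of (2) is given by the rule $\dot u_i=0$ if node $i$ is blocked, and $\dot u_i=\alpha_i$ otherwise.*

*Proof.* If $I_1$ and $I_2$ are tight, then
$$h(I_1\cup I_2)+h(I_1\cap I_2)\le h(I_1)+h(I_2)=u[I_1\cup I_2]+u[I_1\cap I_2],$$
so $I_1\cup I_2$ is tight. Hence the set $Z(t)$ of blocked nodes is tight. Under the rule, tight sets stay tight. The trajectory therefore remains in $K$ and is piecewise linear, with at most $n$ breakpoints. Between breakpoints,
$$\langle\dot u-\alpha,z-u\rangle=u[Z]-z[Z]=h(Z)-z[Z]\ge0$$
for all $z\in K$. ∎

**Remark 1.** For general $K$, the flow (2) may lower one rate in order to raise another. This cannot be avoided. The set $\{u\ge0:u_1+2u_2\le2\}$ has capacity $2$, but a rule that starts at $(0,\frac12)$ and never lowers a rate has total rate at most $\frac32$.

### C. Event-driven model

Let $U(k)=(u_1(k),\dots,u_n(k))\in K$ be the rates just before the $k$th backoff. Let $X_k(t)$ be the work that arrives during the first $t$ time units of the $k$th cycle. The cycle ends when the batch queue is cleared:
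$$T(k)=\inf\{t>0:\ G_{BU(k)}(t)\ge X_k(t)\},\qquad U(k+1)=S_{T(k)}BU(k). \tag{3}$$
A constant workload means $X_k(t)=\lambda t$ with $\lambda>0$. If in that case $\mathbf 1'BU(k)\ge\lambda$, no queue forms, $T(k)=0$, and the backoff is repeated. Cycle periods in (3) are thus never negative.

## IV. AIMD Admission Control under Constraints

We begin by comparing two increase phases of different lengths.

**Lemma 1.** *For all $v,\tilde v\in K$ and $T,\tilde T\ge0$,*
$$\|S_Tv-S_{\tilde T}\tilde v\|^2\le\|v-\tilde v\|^2+2(T-\tilde T)\big(m_v(T)-m_{\tilde v}(\tilde T)\big). \tag{4}$$

*Proof.* Put $x(s)=S_{sT}v$ and $y(s)=S_{s\tilde T}\tilde v$ for $s\in[0,1]$. Apply (2) to each curve, with the other curve as the point $z$. By (1), for almost every $s$,
$$\langle\dot x,x-y\rangle\le T\,\mathbf 1'(x-y),\qquad \langle\dot y,y-x\rangle\le\tilde T\,\mathbf 1'(y-x).$$
The first inequality is trivial if $T=0$, and the second if $\tilde T=0$. Their sum is
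$$\tfrac12\tfrac{\mathrm d}{\mathrm ds}\|x-y\|^2\le(T-\tilde T)\,\mathbf 1'(x-y).$$
Integration over $[0,1]$ gives (4). ∎

**Lemma 2.** *Let $v,\tilde v\in K$ and $s,t\ge0$.*

*i.) The total rate $\mathbf 1'S_tv$ is nondecreasing in $t$, and $\|S_tv-S_sv\|\le\sqrt a\,|t-s|$.*

*ii.) $\|S_tv-S_t\tilde v\|\le\|v-\tilde v\|$ and $|m_v(t)-m_{\tilde v}(t)|\le\sqrt a\,\|v-\tilde v\|$.*

*iii.) $G_v(t)\ge\mu t-\mu^2/\underline\alpha$ for every $\mu\in(0,c)$.*

*Proof.* i.) In (2), take $z=u(t\pm r)$, divide by $r$, and let $r\downarrow0$. This gives $\|\dot u\|^2=\mathbf 1'\dot u$ almost everywhere. Hence $\mathbf 1'\dot u\ge0$ and, by (1), $\|\dot u\|\le\sqrt a$.

ii.) Take $T=\tilde T=t$ in (4), and then use (1).

iii.) If $\mathbf 1'v\ge\mu$, use i.). Otherwise, choose $z\in K$ with $\mathbf 1'z=\mu$. By (2), $\frac12\frac{\mathrm d}{\mathrm dt}\|u-z\|^2\le\mathbf 1'u-\mu$, so
$$G_v(t)\ge\mu t-\tfrac12\|v-z\|^2 .$$
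Both $v$ and $z$ are nonnegative with sum at most $\mu$. Hence $\|v-z\|^2\le\|v\|^2+\|z\|^2\le2\mu^2/\underline\alpha$. ∎

Our first main result follows.

**Theorem 2.** *Let Assumption 1 hold, and let $n\ge1$, $\alpha_i>0$ and $\beta_i\in(0,1)$ be arbitrary.*

*i.) For a constant workload $\lambda<c$, system (3) defines a map $F:K\to K$, $U(k+1)=F(U(k))$, with*
$$\|F(U)-F(\tilde U)\|\le b\,\|U-\tilde U\|\quad\text{for all }U,\tilde U\in K. \tag{5}$$
*It has a unique fixed point $U^*$, whose cycle period $T^*$ is positive.*

*ii.) Let $0<\varepsilon_0<\min\{\lambda,c-\lambda\}$. There is a constant $C$ such that, for every $\varepsilon\in[0,\varepsilon_0]$, every measurable arrival rate with values in $[\lambda-\varepsilon,\lambda+\varepsilon]$, every $U(0)\in K$ and every $k$,*
$$\|U(k)-U^*\|\le b^k\|U(0)-U^*\|+C\varepsilon,$$
$$|T(k)-T^*|\le C\big(b^k\|U(0)-U^*\|+\varepsilon\big).$$

*iii.) For a constant workload $\lambda\ge c$, the batch queue is never cleared.*

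*Proof.* i.) Let $v=BU$. The period $T$ is finite by Lemma 2.iii.) with $\mu\in(\lambda,c)$. Since $m_v$ is continuous,
$$m_v(T)\ge\lambda,\qquad T\,(m_v(T)-\lambda)=0 .$$
The same holds for $\tilde v=B\tilde U$ and its period $\tilde T$. Therefore
$$(T-\tilde T)\big(m_v(T)-m_{\tilde v}(\tilde T)\big)=-T\big(m_{\tilde v}(\tilde T)-\lambda\big)-\tilde T\big(m_v(T)-\lambda\big)\le0 .$$
Now (4) and (1) give (5), and Banach's fixed point theorem gives $U^*$.

Put $v^*=BU^*$. Lemma 2.i.) gives $\mathbf 1'U^*\ge m_{v^*}(T^*)\ge\lambda$. Hence $U^*\ne0$, so $U^*\ne v^*$ and $T^*>0$.

ii.) Fix $\mu\in(\lambda+\varepsilon_0,c)$. By Lemma 2.iii.), all periods, including $T^*$, are at most
$$\bar T=\frac{\mu^2}{\underline\alpha(\mu-\lambda-\varepsilon_0)} .$$
Write $T=T(k)$, $v=BU(k)$ and $d=\|v-v^*\|$. If $T>0$, then $|m_v(T)-\lambda|\le\varepsilon$. If $T=0$, then $m_v(0)\ge\lambda-\varepsilon$. In both cases,
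$$(T-T^*)(m_v(T)-\lambda)\le\varepsilon|T-T^*|. \tag{6}$$

The function $m_{v^*}$ is nondecreasing, and its derivative at $T^*$ is $(\mathbf 1'U^*-\lambda)/T^*$. This is positive, because $\lambda$ is the mean of a continuous nondecreasing function that rises from $\mathbf 1'v^*$ to $\mathbf 1'U^*>\mathbf 1'v^*$. Hence $(m_{v^*}(t)-\lambda)/(t-T^*)$ extends to a positive continuous function on $[0,\bar T]$. Let $\theta>0$ be its minimum. By (6) and Lemma 2.ii.),
$$\theta(T-T^*)^2\le(T-T^*)(m_{v^*}(T)-\lambda)\le(\varepsilon+\sqrt a\,d)\,|T-T^*|,$$
so
$$|T-T^*|\le(\varepsilon+\sqrt a\,d)/\theta. \tag{7}$$
Put $\hat C=\max\{\sqrt a/\theta,\sqrt{2/\theta}\}$. From (4), (6) and (7),
$$\|U(k+1)-U^*\|^2\le d^2+2\varepsilon(\varepsilon+\sqrt a\,d)/\theta\le(d+\hat C\varepsilon)^2 .$$
Since $d\le b\|U(k)-U^*\|$, iteration gives the first bound with constant $\hat C/(1-b)$. The second follows from (7), after enlarging the constant.

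iii.) The total rate starts at a value of at most $bc<\lambda$ and never exceeds $c\le\lambda$. Hence $G_{BU(0)}(t)<\lambda t$ for all $t>0$. ∎

We record three consequences.

1) *Theorem 2 contains the stability theorem of [3].* If $K=\mathbb R^n_+$, then wherever $\mathbf 1'BU\le\lambda$,
$$F(U)=\Phi U+2\lambda\alpha/a,\qquad \Phi=(\mathrm{Id}-2\alpha\mathbf 1'/a)B .$$
So (5) gives $\|\Phi\|\le b$, and $\Phi$ is Schur. For this linear case, the spectral bound $b$ is noted in [5].

2) *The factor $b$ is sharp.* The first factor of $\Phi$ is an orthogonal reflection for $\langle\cdot,\cdot\rangle$, so $\|\Phi\|=b$. If all $\beta_i$ are equal, the norm of the error near $U^*$ is multiplied by exactly $b$ in each cycle.

3) *For a polymatroid, $U^*$ solves a quadratic program*, of the type that defines lexicographically optimal bases [15]. It maximizes
$$T^*\mathbf 1'u-\sum_i\frac{1-\beta_i}{2\alpha_i}u_i^2$$
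over $K$. Indeed, the gradient $g$ at $U^*$ has entries $g_i=T^*-(1-\beta_i)u_i^*/\alpha_i$, and $g_i$ is the time for which node $i$ is blocked. Each $Z(t)$ is still tight at $U^*$, so for $z\in K$,
$$g'(z-U^*)=\int_0^{T^*}\big(z[Z(t)]-h(Z(t))\big)\,\mathrm dt\le0 .$$
For per-node limits, this gives $u_i^*=\min\{c_i,\ \alpha_iT^*/(1-\beta_i)\}$.

## V. AIMD Admission Control under Random Workload

Let the $j$th request bring work $\sigma_j>0$, and let $\xi_j>0$ be the time between requests $j$ and $j+1$.

**Assumption 2.**

(A1) The sequences $(\sigma_j)$ and $(\xi_j)$ are each i.i.d., are independent of each other, and have finite means. The load is $\lambda=\mathbb E\sigma_1/\mathbb E\xi_1$.

(A2) The gaps have bounded hazard rate: for some $\nu<\infty$ and all $s,t\ge0$,
$$\mathbb P(\xi_1>t+s)\ge\exp(-\nu s)\,\mathbb P(\xi_1>t).$$

Poisson arrivals of identical requests, for which [3] provides a simulation script, satisfy this assumption.

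After a clearance, the rates back off once and are held until the next arrival, which starts the next cycle. Number the requests from the start of a cycle, and put
$$A_1=0,\qquad A_{j+1}=\xi_1+\dots+\xi_j,\qquad W_j=\sigma_1+\dots+\sigma_j .$$
By Lemma 2, $G_v$ is convex, vanishes at $0$, and is positive for $t>0$ (take $\mu$ small). It therefore has a strictly increasing inverse $\tau_v$ on $[0,\infty)$. A cycle that starts with rates $v$ and an extra backlog $x\ge0$ contains $N$ requests and has length $T$, where
$$N=\min\{j\ge1:\ \tau_v(x+W_j)<A_{j+1}\},\qquad T=\tau_v(x+W_N). \tag{8}$$
We set $T=W_N=\infty$ if $N=\infty$. Actual cycles have $x=0$.

The index $N$ is a stopping time for the pairs $(\sigma_j,\xi_j)$. When it is finite, the next cycle sees an independent copy of the input. Thus $U(k)$ is a Markov chain, whose kernel we denote by $P$.

In Lemmas 3–5, Assumption 2 holds, $\lambda<c$, and $\mu\in(\lambda,c)$ is fixed. The first lemma shows that two cycles admitting the same work do not move apart, even if their lengths differ.

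**Lemma 3.** *Let $W>0$, $\tau=\tau_v(W)$, $\tilde\tau=\tau_{\tilde v}(W)$ and $d=\|v-\tilde v\|$. Then*
$$\|S_\tau v-S_{\tilde\tau}\tilde v\|\le d,\qquad |\tau-\tilde\tau|\le d\big(\sqrt W/\mu+2/\sqrt{\underline\alpha}\big).$$

*Proof.* The mean rates are $W/\tau$ and $W/\tilde\tau$, so (4) reads
$$\|S_\tau v-S_{\tilde\tau}\tilde v\|^2+\frac{2W(\tau-\tilde\tau)^2}{\tau\tilde\tau}\le d^2 .$$
This gives the first claim, and $|\tau-\tilde\tau|\le d\sqrt{\tau\tilde\tau/W}$. Lemma 2.iii.) gives
$$\tau_v(W)\le W/\mu+\mu/\underline\alpha, \tag{9}$$
and the same bound holds with any smaller positive number in place of $\mu$. Choosing $\min\{\mu,\sqrt{\underline\alpha W}\}$ shows that $\tau,\tilde\tau\le W/\mu+2\sqrt{W/\underline\alpha}$. The second claim follows. ∎

**Lemma 4.** *There is a constant $C_0$ such that, in (8), $\mathbb EW_N\le C_0(1+x)$ and $\mathbb ET\le C_0(1+x)$ for all $v\in K$ and $x\ge0$.*

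*Proof.* Since $\mu>\lambda$, there is $y>0$ such that $Y_j=\min\{\xi_j-\sigma_j/\mu,\ y\}$ has positive mean. Put $\ell=x/\mu+\mu/\underline\alpha$, and let $M$ be the first index with $Y_1+\dots+Y_M>\ell$. By (9), $N\le M$.

Up to time $M$, the partial sums are at most $\ell+y$. Wald's identity for $\min\{M,j\}$, with $j\to\infty$, gives $\mathbb EM\le(\ell+y)/\mathbb EY_1$. Finally, $\mathbb EW_N=\mathbb E\sigma_1\,\mathbb EN$, and $T\le W_N/\mu+\ell$ by (9). ∎

**Lemma 5.** *Run one cycle from each of $U,\tilde U\in K$, with the same sizes and gaps. Let $e=\|U-\tilde U\|$, and let $e_+$ be the distance between the two resulting states. There is a constant $L>0$, independent of $U$ and $\tilde U$, such that*
$$\mathbb P(e_+\le be)\ge\exp(-Le),\qquad \mathbb Ee_+\le be+L\min\{e,1\}. \tag{10}$$

*Proof.* Put $v=BU$, $\tilde v=B\tilde U$ and $d=\|v-\tilde v\|\le be$. Let $(N,T)$ and $(\tilde N,\tilde T)$ be given by (8) with $x=0$, and define
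$$s_j=\min\{\tau_v(W_j),\tau_{\tilde v}(W_j)\},\qquad \Delta_j=|\tau_v(W_j)-\tau_{\tilde v}(W_j)| .$$
Then $J=\min\{N,\tilde N\}$ is the first $j$ with $s_j<A_{j+1}$. The event $\mathcal E=\{N=\tilde N\}$ equals $\{s_J+\Delta_J<A_{J+1}\}$. Since $W_J\le W_N$, Lemmas 3 and 4 give
$$\mathbb E\Delta_J\le C_1d,\qquad C_1=\sqrt{C_0}/\mu+2/\sqrt{\underline\alpha}.$$

Let $\mathcal G_j$ be the $\sigma$-field generated by $\sigma_1,\dots,\sigma_j$ and $\xi_1,\dots,\xi_{j-1}$. The event $\{J\ge j\}$ and the variables $A_j,s_j,\Delta_j$ are $\mathcal G_j$-measurable, and $\xi_j$ is independent of $\mathcal G_j$. On $\{J\ge j\}$ we have $s_j>A_j$, because $s_1>0$ and, for $j\ge2$, $s_j>s_{j-1}\ge A_j$. On this event, $J=j$ means $\xi_j>s_j-A_j$. Hence (A2) gives
$$\mathbb P(J=j,\ \mathcal E\mid\mathcal G_j)\ge\exp(-\nu\Delta_j)\,\mathbb P(J=j\mid\mathcal G_j).$$
Take expectations, sum over $j$, and apply Jensen's inequality:
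$$\mathbb P(\mathcal E)\ge\mathbb E\exp(-\nu\Delta_J)\ge\exp(-\nu C_1d). \tag{11}$$
On $\mathcal E$, both cycles admit the same work, so $e_+\le d\le be$ by Lemma 3. This proves the first bound whenever $L\ge\nu C_1$.

For the second bound, we estimate $|T-\tilde T|$. On $\mathcal E$, it equals $\Delta_J$. Off $\mathcal E$, one system clears at time $s_J$, and the cycle of the other continues with the arrival at $A_{J+1}\in(s_J,s_J+\Delta_J]$. By Lemma 2.ii.), its backlog $x$ just before that arrival satisfies
$$0\le x\le|G_v(s_J)-G_{\tilde v}(s_J)|\le\sqrt a\,d\,s_J\le\sqrt a\,d\,T .$$
Since $J$ is a stopping time, the later requests form an independent copy of the input. By Lemma 4, the time remaining after $A_{J+1}$ has conditional mean at most $C_0(1+x)$. Also $1-\mathbb P(\mathcal E)\le\nu C_1d$ by (11). Therefore
$$\mathbb E|T-\tilde T|\le C_1d+C_0\big(\nu C_1d+\sqrt a\,C_0d\big)=:C_2d .$$
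Lemma 4 also gives $\mathbb E|T-\tilde T|\le2C_0$. By Lemma 2, $e_+\le d+\sqrt a\,|T-\tilde T|$. So (10) holds with $L=\max\{\nu C_1,\sqrt a\,C_2,2\sqrt a\,C_0\}$. ∎

Let $\mathcal W$ denote the Wasserstein distance of order one, that is, the least expected distance over all couplings of two laws. The laws on $K$ with finite first moment form a complete metric space under $\mathcal W$ [16, Theorem 6.18]. Our second main result is the following.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $n\ge1$, $\alpha_i>0$ and $\beta_i\in(0,1)$ be arbitrary.*

*i.) If $\lambda<c$, the mean cycle period is bounded uniformly in the state. The chain $U(k)$ has exactly one stationary law $\pi$, and $\pi$ has finite first moment. There are $C<\infty$ and $q<1$ such that*
$$\mathcal W\big(P^k(U,\cdot),\pi\big)\le Cq^k(1+\|U\|)\quad\text{for all }U\in K,\ k\ge0. \tag{12}$$

*ii.) If $\lambda\ge c$, the mean cycle period is infinite from every state.*

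*Proof.* i.) The first claim is Lemma 4. With $L$ from Lemma 5, put
$$\kappa=\frac{2L}{1-b},\qquad\eta=\exp(-\kappa^2),\qquad f(e)=1-\exp(-\kappa e)+\eta e .$$
Then $\eta e\le f(e)\le(\kappa+\eta)e$ and $L+\kappa b=\kappa-L$. The first bound in (10) gives
$$\mathbb E\exp(-\kappa e_+)\ge\exp(-(\kappa-L)e)\ge(1+Le)\exp(-\kappa e).$$
Together with the second bound, this yields
$$f(e)-\mathbb Ef(e_+)\ge Le\exp(-\kappa e)+\eta\big((1-b)e-L\min\{e,1\}\big).$$
If $e\le\kappa$, the first term on the right is at least $\eta Le$. If $e>\kappa$, then $L\le(1-b)e/2$. In both cases the right side is at least $\eta(1-b)e/2$. Hence
$$\mathbb Ef(e_+)\le qf(e),\qquad q=1-\frac{\eta(1-b)}{2(\kappa+\eta)}<1 .$$

Couple two chains by giving them a common, freshly drawn input in each cycle. Iterating the last bound gives, for any laws $\pi_1,\pi_2$ with finite first moment,
$$\mathcal W(\pi_1P^k,\pi_2P^k)\le(1+\kappa/\eta)\,q^k\,\mathcal W(\pi_1,\pi_2). \tag{13}$$
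By Lemmas 2 and 4, $\mathbb E[\|U(k+1)\|\mid U(k)]\le b\|U(k)\|+\sqrt a\,C_0$, so $P$ preserves finite first moments. By (13), some power of $P$ is a strict contraction of the complete space of such laws. Thus $P$ has a unique fixed point $\pi$ in that space, and (13) gives (12).

Finally, (12) implies that $P^k(U,\cdot)\to\pi$ weakly for every $U$. By dominated convergence, every stationary law equals $\pi$.

ii.) Here $c<\infty$ and $\tau_v(W)\ge W/c$. If $\mathbb EN$ were finite, Wald's identity would give
$$\mathbb E[A_{N+1}-W_N/c]=\mathbb EN\;\mathbb E\xi_1\,(1-\lambda/c)\le0 .$$
This contradicts $A_{N+1}>\tau_v(W_N)\ge W_N/c$. Hence $\mathbb EN=\infty$, and $\mathbb ET\ge\mathbb E\sigma_1\,\mathbb EN/c=\infty$. ∎

**Remark 2.** Condition (A2) cannot simply be dropped. Take $n=1$, $K=\mathbb R_+$, $\alpha_1=2$, $\beta_1=\frac12$, $\sigma_j=1$ and $\xi_j=\frac12$. Then $G_v(t)=vt+t^2$ and $U(k+1)^2=U(k)^2/4+4N$. Moreover, $N=1$ if $v>\frac32$, and $N=2$ if $1<v<\frac32$. Starting from $U(0)^2=48/5$, the sequence $U(k)^2$ alternates between $48/5$ and $32/5$, so its law does not converge.

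## VI. Resource Allocation Control

We return to a constant workload $\lambda<c$, and let $K$ be a polymatroid. The local queues obey $\dot w_i=u_i-\gamma_i(k)$ during cycle $k$. The tangent law of [3], namely $\gamma_i(k)=\beta_iu_i(k)+\sqrt{2\alpha_iw_i(k)}$, may leave $K$, so we truncate it.

Let $\bar u_i(k)=\lim_{t\to\infty}(S_tBU(k))_i$ be the level, possibly infinite, at which node $i$ would be blocked. Set
$$\gamma_i(k)=\min\big\{\beta_iu_i(k)+\sqrt{2\alpha_iw_i(k)},\ \bar u_i(k)\big\}. \tag{14}$$
For per-node limits, $\bar u_i(k)=c_i$, and (14) uses local information only.

**Theorem 4.** *Let $K$ be a polymatroid satisfying Assumption 1, let the workload be a constant $\lambda<c$, and let $w_i(0)\ge0$. Under (14), the following hold.*

*i.) $\gamma(k)\in K$ for all $k$, and $w_i(t)\ge0$ at all times.*

*ii.) For every $\hat T>T^*$, there is $k^\star$ such that $w_i(k)\le\frac{\alpha_i}2\hat T^2$ for all $i$ and all $k\ge k^\star$.*

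*Proof.* i.) Fix $k$ and assume inductively that $w_i(k)\ge0$. Let $v=BU(k)$ and $r_i=\sqrt{2w_i(k)/\alpha_i}$. Let $p_i\in[0,\infty]$ be the time at which the flow from $v$ blocks node $i$. By Proposition 1, $(S_tv)_i=v_i+\alpha_i\min\{t,p_i\}$, so $\gamma_i(k)=(S_{r_i}v)_i$. Thus $0\le\gamma(k)\le S_{\max_ir_i}v$, and $\gamma(k)\in K$.

At time $t$ into the cycle,
$$w_i(t)=\alpha_i\Big(\frac{r_i^2}2+\int_0^t\big(\min\{s,p_i\}-\min\{r_i,p_i\}\big)\,\mathrm ds\Big). \tag{15}$$
The integrand is at least $\min\{s-r_i,0\}$, so $w_i(t)\ge0$.

ii.) Write $T=T(k)$. The integrand in (15) is at most $\max\{s-r_i,0\}$. If $r_i\le T$, it follows that
$$w_i(k+1)\le\tfrac{\alpha_i}2\big(r_i^2+(T-r_i)^2\big)\le\tfrac{\alpha_i}2T^2 .$$
If $r_i>T$, then (15) gives
$$w_i(k+1)\le w_i(k)-\tfrac{\alpha_i}2\min\{T,p_i\}^2=w_i(k)-\frac{(u_i(k+1)-\beta_iu_i(k))^2}{2\alpha_i}.$$
By Theorem 2, the last fraction tends to $(1-\beta_i)^2(u_i^*)^2/(2\alpha_i)$.

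This limit is positive. Indeed, for nonempty $I$ with $h(I)<\infty$, Assumption 1 gives $h(I)>0$, so $(BU^*)[I]\le b\,h(I)<h(I)$. No node is blocked at $BU^*$, and hence $u_i^*>0$.

For all large $k$, we have $T(k)\le\hat T$. From then on, the interval $[0,\frac{\alpha_i}2\hat T^2]$ is invariant. Outside it, $w_i$ eventually falls by at least a fixed positive amount in each cycle. ∎

## VII. Queueing Time Calculation

Lemma 2 also bounds the wait in the batch queue under first come first served dispatching. Suppose that $X_k(t)\le x_0+\lambda t$, where $x_0\ge0$ is a burst allowance and $0<\lambda<c$. Lemma 2.iii.) with $\mu=\lambda$ gives, at every time $t$ of the cycle,
$$\delta(t)=X_k(t)-G_{BU(k)}(t)\le x_0+\lambda^2/\underline\alpha .$$
Work that arrives at time $t$ is dispatched by time $\tau_{BU(k)}(X_k(t))$. By the same lemma, its wait is at most
$$x_0/\lambda+\lambda/\underline\alpha .$$
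These bounds do not depend on $K$, on the backoff parameters, or on the initial rates. They remain finite as $\lambda$ approaches a finite capacity.

## VIII. Numerical Example

We take the parameters of [3]: $n=4$, $\lambda=100$, $\alpha_i=5i$, $\beta_i=\frac12$ and $U(0)=(0,5,10,15)$. Without constraints, $T^*=\frac43$, and nodes 3 and 4 together peak at about $93.3$. Suppose now that these two nodes share a link, so that $u_3+u_4\le70$.

At equilibrium, their joint rate starts at $35$ and is blocked after one time unit. Nodes 1 and 2 have joint mean rate $22.5\,T^*$. The clearance condition is
$$22.5\,(T^*)^2+70\,T^*-17.5=100\,T^* .$$
Hence $T^*=(2+\sqrt{11})/3\approx1.772$ and $U^*\approx(17.72,\ 35.44,\ 30,\ 40)$. The first iterates of (3) are as follows.

| $k$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $T(k)$ | 4.941 | 1.071 | 1.727 | 1.775 | 1.772 |
| $\lVert U(k)-U^*\rVert$ | 14.609 | 6.074 | 0.391 | 0.120 | 0.059 |

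Each error is at most half of the preceding one, as (5) requires.

## IX. Conclusion

With a projected increase phase, AIMD scheduling triggered by queue clearance is stable for every tuning under closed, convex, downward-closed constraints, exactly when the load is below capacity. For a constant workload, it contracts with the sharp factor $\max_i\beta_i$. For renewal arrivals satisfying Assumption 2, it converges geometrically in law to a unique stationary distribution. The rate $q$ in the random case depends on the tuning and the input laws, and we do not claim that it is sharp. Correlated arrivals, and the node queues under (14) with random input, are not covered here.
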